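# Smoothed Top-K Regularization in Bilevel Coreset Selection: Exactness and a Sharp Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Coreset Selection via Regularization (BCSR) learns a probability vector over $n$ examples. A Gaussian-smoothed top-$K$ regularizer is meant to leave roughly $K$ of its entries nonzero. We ask how many entries the regularizer actually leaves. Let $\lambda$ be its weight, $\delta$ the noise level, and $\beta$ the curvature of the upper-level loss when mass moves between two examples.

Without noise, $\lambda\ge\beta/(2K)$ forces every minimizer to have at most $K$ nonzero entries, and no smaller weight does so on all datasets. On the extremal dataset this is $K$ times below the Lipschitz threshold of existing exact penalty theory. With noise, the regularizer is infinitely differentiable, yet it still enforces the budget exactly, above an explicit threshold. For fixed $K$ and $n\to\infty$ we determine the worst-case support size, with sharp constants, in terms of $\lambda/\beta$ and $\delta\sqrt{2\log n}$. It jumps from order $n$ to at most $K$ at the threshold, and then falls to one according to an explicit formula. The upper-level loss need not be convex in the weights.

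## 1 Introduction

Rehearsal methods for continual learning keep a few examples from each batch of a data stream. Borsos et al. [2] posed the choice of these examples as a bilevel problem with a cardinality constraint. Hao, Ji and Liu [1] replaced the constraint by a reward for the $K$ largest entries of a probability vector, and smoothed the reward with Gaussian noise. They proved that their method, BCSR, approaches stationarity. Their ablations show that accuracy suffers when the regularization weight is too small or too large.

Stationarity does not say whether the solution is a coreset. The uniform distribution is a stationary point of the BCSR objective on every dataset, and it discards nothing. This leaves a basic question:

*For given $\lambda$ and $\delta$, how many examples does a solution of the BCSR problem use?*

Exact penalty theory does not settle this, for two reasons. First, its thresholds make the penalty dominate a global bound on the gradient of the loss, which is much more than a minimizer needs. Second, it uses a penalty that is minimal exactly on the $K$-sparse vectors. Smoothing destroys this property, and it also makes the regularizer almost flat near diffuse vectors.

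We answer the question by studying transfers of mass between two examples. Gaussian isoperimetry shows that, at a minimizer, each example in the support enters the noisy top $K$ with probability close to zero or close to one. Transfers of suitable finite sizes then rule out the first kind and limit the number of the second. Our contributions are the following.

- Without noise, we find the optimal exact penalty threshold $\beta/(2K)$ for all $n>K$. Datasets with unusually good coresets admit a still smaller weight for most budgets (Theorem 1).
- We prove that the smoothed regularizer enforces the budget exactly, with a non-asymptotic threshold. We also bound the loss of the resulting coreset against the best weighted coreset of size $K$ (Theorem 2).
- We show that the leading term of this threshold is sharp in each of its four regimes, and we determine the worst-case support size above it (Theorem 3). All lower bounds come from mean estimation.

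## 2 Related Work

**Bilevel Coreset Selection** Greedy and probabilistic methods appear in [2, 3]. Ivanova and Ablin [4] show that warm starts can make bilevel data weights sparse, with support governed by the parameter dimension. Hanneke et al. [5] study the best subsets for empirical risk minimization. Our bounds concern the sparsity caused by the regularizer, and do not involve the dimension.

**Exact Penalties** On the simplex, the unsmoothed top-$K$ regularizer equals the trimmed lasso up to a constant. Its exactness is known at global minimizers [6, 7], at local minimizers for least squares [8], and at directional stationary points, including on the simplex [9]. A recent treatment of sparsity penalties through error bounds is [10]. The thresholds in [6–9] come from Lipschitz constants or global gradient bounds.

The closest precursor of Theorem 1 is due to Beck and Eldar [11, Theorem 2.4]. At a coordinate-wise minimum of a sparsity-*constrained* problem, they bound the gradient off the support by a two-coordinate smoothness constant times the $K$-th largest entry. We adapt their swapping idea to the penalized problem.

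**Smoothing and Rounding** Gaussian smoothing of top-$K$ comes from [12, 13], and [8] uses a soft-min smoothing for continuation. We know of no earlier sparsity theorem for the Gaussian version. For separable concave penalties, exactness on polyhedra and second-order bounds on nonzero entries are established ideas [14, 15]. Our rounding lemma is pipage rounding [16], or pivotal sampling [17], and yields a bound of Maurey's type [18].

## 3 The Regularized Bilevel Formulation

Let $\Delta^n$ be the probability simplex, $u$ its uniform vector, and $1\le K<n$. Write $w_{[i]}$ for the $i$-th largest entry of $w$, and $\|w\|_0$ for the size of its support. For $\lambda>0$, the BCSR problem is

$$
\min_{w\in\Delta^n}\ \phi(w)=F(w)-\lambda T(w),\qquad T(w)=\mathbb E\sum_{i=1}^K(w+\delta z)_{[i]},\quad z\sim\mathcal N(0,I_n), \tag{1}
$$

where

$$
F(w)=\frac1n\sum_{i=1}^n\ell_i(\theta^*(w)),\qquad \theta^*(w)=\arg\min_\theta\sum_{i=1}^nw_i\ell_i(\theta).
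$$

The factor $1/n$ only rescales the $\lambda$ of [1]. The noise is independent across coordinates, as in [13]. Put

$$
F^*=\min_{\Delta^n}F,\qquad F_K^*=\min\{F(w):w\in\Delta^n,\ \|w\|_0\le K\}.
$$

In the bilevel problem, $F^*=F(u)$ is the loss of training on all the data.

**Definition 1.** A $C^1$ function $F$ on $\Delta^n$ has *edge curvature at most $\beta$* if, for all $w$ and $i\ne j$, the function
$$t\mapsto F(w+t(e_j-e_i))-\beta t^2/2$$
is concave on its feasible interval.

Our upper bounds use only this property. Under strong convexity and smoothness assumptions as in [1], it holds with a $\beta$ that has no explicit dependence on $n$, $K$ or the dimension (Proposition 2).

**Discussion and Comparison with Prior Works** Let $G=\max_{w,i,j}(\partial_iF(w)-\partial_jF(w))$. For $\delta=0$, the standard first-order argument gives exactness when $\lambda>G$. That argument covers all directional stationary points. Our threshold covers global minimizers and the exchange-stable points defined next, and it is smaller whenever $K>\beta/(2G)$.

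## 4 Algorithm Design

Call $w$ *exchange-stable* if no feasible point $w+t(e_j-e_i)$ has a smaller value of $\phi$. Every global minimizer is exchange-stable. The following procedure also leads to such points.

**Algorithm 1** Exchange descent, with an integer parameter $1\le s\le K$

1. Start at $u$.
2. While two coordinates lie in $(0,1/s)$, transfer mass between them until one reaches $0$ or $1/s$. Of the two endpoints, choose one with the smaller value of $F-\frac\beta4\|\cdot\|_2^2$. Call the final vector $w^0$.
3. For $m=0,1,\dots$, let $w^{m+1}$ minimize $\phi$ over all feasible points $w^m+t(e_j-e_i)$.

By Lemma 1 in Appendix B,

$$
\|w^0\|_0\le s,\qquad F(w^0)\le F^*+\frac{\beta}{4s}. \tag{2}
$$

For a general $F$, the same lemma produces such a $w^0$ from any minimizer of $F$.

Every accumulation point of Algorithm 1 is exchange-stable. Otherwise it would admit a strictly improving transfer with $0<t<w_i$. That transfer would give a fixed decrease at all nearby iterates, which is impossible because $\phi$ is bounded below. We make no running-time claim.

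## 5 Examples

Our lower bounds use mean estimation, $\ell_i(\theta)=\frac12\|\theta-x_i\|^2$. Here

$$
F(w)=F^*+\tfrac12\Big\|\sum_i(w_i-1/n)x_i\Big\|^2,\qquad \beta=\max_{i,j}\|x_i-x_j\|^2 .
$$

Let $b_0,b_1,\dots$ be orthonormal vectors.

**Orthogonal data** Take $x_i=\sqrt{\beta/2}\,b_i$. Then $F(w)=F^*+\frac\beta4(\|w\|_2^2-1/n)$ and $G=\beta/2$.

**Two clusters** For $m<n$ and $0<\sigma\le1/2$, take $x_i=\sqrt{1-\sigma}\,b_0+\sqrt\sigma\,b_i$ for $i\le m$, and $x_i=0$ otherwise. Then $\beta=1$. With $y=\sum_{i\le m}w_i$,

$$
F(w)=F^*+\frac{1-\sigma}2\Big(y-\frac mn\Big)^2+\frac\sigma2\sum_{i\le m}\Big(w_i-\frac1n\Big)^2. \tag{3}
$$

## 6 Theoretical Analysis

Throughout, $F$ has edge curvature at most $\beta>0$.

**Theorem 1.** *Let $\delta=0$.*

*(a) If $\lambda\ge\beta/(2K)$, every exchange-stable point has at most $K$ nonzero entries. The global minimizers of (1) are then exactly the best weighted coresets of size at most $K$.*

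*(b) If $\lambda<\beta/(2K)$, every global minimizer for orthogonal data has $n$ nonzero entries.*

*(c) For any $\lambda>0$, at most $2\beta(F_K^*-F^*)/\lambda^2$ budgets $k\in\{K,\dots,n-1\}$ admit a global minimizer of the top-$k$ problem with more than $k$ nonzero entries.*

For orthogonal data the threshold is exactly $G/K$. Part (c) adapts to the data. If $n\ge2K$ and $F_K^*-F^*\le\beta K^{-r}$, then $\lambda=2\beta K^{-(r+1)/2}$ is exact for at least half of the budgets in $[K,2K)$.

With noise, the relevant scale is $\tau=\delta\sqrt{2\log n}$. Define

$$
\Lambda_K(\tau)=
\begin{cases}
1/(2K), & 0\le\tau\le 1/(4K),\\
2\tau, & 1/(4K)\le\tau\le1/4,\\
1/2, & 1/4\le\tau\le1/2,\\
1/(4(1-\tau)), & 1/2\le\tau<1,
\end{cases}
$$

and $\Lambda_K(\tau)=\infty$ for $\tau\ge1$.

**Theorem 2.** *Let $n\ge2K$, $\delta>0$ and $\tau<1$, and suppose that*

$$
\frac\lambda\beta\ \ge\ \Lambda_K(\tau)+\frac{4\delta}{1-\tau}. \tag{4}
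$$

*Set $s=\lceil1/(2\Lambda_K(\tau))\rceil$ and let $w^0$ satisfy (2). Let $w$ be exchange-stable with $\phi(w)\le\phi(w^0)$. This includes all global minimizers and all accumulation points of Algorithm 1. Then:*

*(a) $\|w\|_0\le K$.*

*(b) $F(w)\le F^*+\lambda$. If $w$ is a global minimizer, then also $F(w)\le F_K^*+\lambda\min\{1,K\tau\}$.*

*(c) Let $\zeta$ be the expected $K$-th largest of $n-1$ independent standard normals. If $\zeta>\sqrt2$, then*

$$
\|w\|_0\le\max\Big\{1,\sqrt{\frac{\beta}{\lambda\delta(\zeta-\sqrt2)}}\Big\}.
$$

When $\tau\le1/2$ and (4) holds with equality, part (b) puts a global minimizer within $O(\beta\tau)$ of the best weighted coreset. For the values $n=50$, $K=10$, $\delta=10^{-3}$ used in [1], condition (4) holds once $\lambda\ge0.055\beta$.

The next theorem shows that no part of $\Lambda_K$ can be lowered.

**Theorem 3.** *Fix $K$ and $\beta,\lambda,\tau>0$, and set $\delta=\tau/\sqrt{2\log n}$. Let $S_n$ be the largest support size of a global minimizer of (1), over all $F$ with edge curvature at most $\beta$. Put*

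$$
\nu=\frac12+\frac12\sqrt{1+\frac{\beta}{\lambda\tau}} .
$$

*For all sufficiently large $n$:*

*(a) If $\lambda<\beta\Lambda_K(\tau)$, then $S_n\ge\min\{1,\lambda/\beta\}\,n$.*

*(b) If $\lambda>\beta\Lambda_K(\tau)$, then $S_n\le\min\{K,\lfloor\nu\rfloor\}$, with equality whenever $\nu\notin\{2,\dots,K\}$.*

*The lower bounds in both parts hold for mean estimation.*

Thus, away from the critical curve, the worst-case support is either linear in $n$ or within budget. If $\tau\ge1$, no fixed weight enforces the budget.

**Corollary 1.** *In the setting of Theorem 3, let $K\ge2$. Apart from the two endpoints, $S_n=K$ for all large $n$ exactly when*

$$
\Lambda_K(\tau)<\frac\lambda\beta<\frac1{4\tau K(K-1)} .
$$

*This interval is nonempty if and only if $\tau<1/\sqrt{8K(K-1)}$.*

When the interval is nonempty, a weight below it keeps a constant fraction of some dataset. A weight above it leaves part of the budget unused on every dataset.

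Gradient methods may stop at local minimizers that are not exchange-stable. These obey a larger threshold.

**Proposition 1.** *Let $\delta>0$. If $\lambda>G+\sqrt\pi\,\beta\delta\max\{K+1,n/K\}$, every local minimizer of (1) has at most $K$ nonzero entries. For orthogonal data, $u$ is a strict local minimizer whenever $\lambda<\beta\delta(n-1)/(2K\sqrt{2\log n})$.*

The term $\beta\delta n/K$ is therefore necessary for local minimizers, up to a factor of order $\sqrt{\log n}$. Theorem 2 avoids it through the rounded start and the finite transfers.

## 7 Conclusion

The smoothed top-$K$ regularizer enforces a hard budget. We identified the weight at which this begins and the weight at which it starts to waste the budget. The thresholds are worst-case, and their sharpness for $\delta>0$ is asymptotic in $n$ with $K$ fixed. The loss guarantees concern weighted coresets of one batch. They do not cover discarding the weights before replay or nonconvex lower-level problems, and we have run no experiments.

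## A Proof of Theorem 1

In Appendices A–D we divide $\phi$ by $\beta$, and so assume $\beta=1$. Definition 1 gives

$$
F(w+t(e_j-e_i))\le F(w)+t(\partial_jF-\partial_iF)(w)+t^2/2. \tag{5}
$$

**(a)** Suppose $w$ is exchange-stable and $\|w\|_0>K$. Let $S$ index $K$ largest entries. Take $i\in S$ of smallest weight, and $j\notin S$ with $w_j>0$.

The function $v\mapsto F(v)-\lambda\sum_{l\in S}v_l$ is at least $\phi$ and agrees with it at $w$. Along $w+t(e_j-e_i)$ it therefore has an interior minimum at $t=0$. Hence

$$
(\partial_jF-\partial_iF)(w)=-\lambda. \tag{6}
$$

If $w_i=w_j$, interchanging $i$ and $j$ gives the opposite sign in (6), which is impossible. So $t=w_i-w_j>0$. This transfer swaps the two coordinates and leaves $T$ unchanged. Stability and (5) give $0\le-\lambda t+t^2/2$, and therefore

$$
2\lambda\le w_i-w_j<1/K. \tag{7}
$$

This contradicts $\lambda\ge1/(2K)$. The last assertion of (a) follows because $T=1$ on $K$-sparse vectors.

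**(b)** A global minimizer minimizes $\frac14\|v\|_2^2-\lambda\sum_{l\in S}v_l$ over $\Delta^n$ for some $S$ of size $K$. The unique minimizer of this function is $2\lambda\mathbf 1_S+(1-2K\lambda)u$, which has full support.

**(c)** Let $V_k=\min_v\{F(v)+\lambda\sum_{l>k}v_{[l]}\}$. This sequence is nonincreasing, with $V_K\le F_K^*$ and $V_n=F^*$. Suppose a minimizer $w$ for budget $k$ has more than $k$ nonzero entries, and choose $S,i,j$ as in (a).

By (7), the transfer $t=\lambda$ is feasible. By (5) and (6), it lowers $F$ by at least $\lambda^2/2$. It preserves the mass of $S\cup\{j\}$, so $V_{k+1}\le V_k-\lambda^2/2$. Summing over such $k$ proves the claim. ∎

## B Proof of Theorem 2

**Lemma 1.** *If $w\in\Delta^n$ and $\|w\|_0=k>s\ge1$, there is $v\in\Delta^n$ with $\|v\|_0=s$ and $F(v)\le F(w)+\frac14(\frac1s-\frac1k)$.*

*Proof.* Choose $c>0$ with $\sum_i\min\{1,w_i/c\}=s$. Then $c\le1/s$. Let $A=\{i:0<w_i<c\}$. Its total mass is $rc$, where $r=s-k+|A|$ is an integer in $[1,s]$.

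While two coordinates lie in $(0,c)$, transfer mass between them within $[0,c]^2$. The function $F-\frac14\|\cdot\|_2^2$ is concave on this segment, so moving to one of its endpoints does not increase it. Each step puts another coordinate in $\{0,c\}$. Since $r$ is an integer, the process ends with $r$ coordinates of $A$ equal to $c$ and the rest zero. By Cauchy–Schwarz,

$$
\|v\|_2^2-\|w\|_2^2\le rc^2\Big(1-\frac r{|A|}\Big)=c^2\,\frac{r(k-s)}{r+k-s}\le\frac1s-\frac1k .
$$

This proves the lemma. For $w=u$ we have $c=1/s$, which is step 2 of Algorithm 1. ∎

Now let $\delta>0$ and fix $w$. Let $\Theta_i$ be the $K$-th largest of $(w_l+\delta z_l)_{l\ne i}$, and put $U_i=\Theta_i-\delta z_i$. The function $T$ is smooth, symmetric and convex, and

$$
p_i:=\partial_iT(w)=\mathbb P(U_i<w_i),\qquad \sum_ip_i=K.
$$

Thus $p_i$ is the probability that $i$ is in the noisy top $K$. It increases with $w_i$ and does not increase with any other coordinate. By symmetry and convexity, $p_i>p_j$ implies $w_i>w_j$. Write

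$$
a=\sqrt\pi\,\delta,\qquad \varepsilon_i=\min\{p_i,1-p_i\}.
$$

**Lemma 2.** *Let $w$ be exchange-stable, and let $i\ne j$ lie in its support. For $0\le t\le w_i$,*

$$
\lambda\int_0^t\big[\mathbb P(w_j\le U_j<w_j+x)+\mathbb P(w_i-x\le U_i<w_i)\big]\,dx\le\frac{t^2}2. \tag{8}
$$

*Moreover,*

$$
\lambda(\varepsilon_i+\varepsilon_j)\le a, \tag{9}
$$

$$
w_i-w_j\ge2\lambda(p_i-p_j)\quad\text{if }p_i>p_j. \tag{10}
$$

*Inequality (9) also holds at local minimizers.*

*Proof.* Write $w(t)=w+t(e_j-e_i)$ and

$$
B(t)=T(w(t))-T(w)-t(p_j-p_i).
$$

Since $t=0$ is an interior minimum of $\phi(w(t))$, we have $\partial_jF-\partial_iF=\lambda(p_j-p_i)$. Stability and (5) now give $\lambda B(t)\le t^2/2$.

The monotonicity of the inclusion probabilities yields

$$
B'(x)\ge[p_j(w+xe_j)-p_j]+[p_i-p_i(w-xe_i)].
$$

Integrating proves (8). At $t=w_i-w_j$, symmetry gives $B(t)=t(p_i-p_j)$, which proves (10).

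Since $z_i$ is independent of $\Theta_i$, the variable $U_i$ has a continuous density $f_i$. Dividing (8) by $t^2/2$ and letting $t\downarrow0$ gives

$$
\lambda\big(f_i(w_i)+f_j(w_j)\big)\le1.
$$

This step needs only local minimality. As $U_i$ is a $\sqrt2\delta$-Lipschitz function of $z$, inequality (16) in Appendix E gives $f_i(w_i)\ge\varepsilon_i/a$. The same holds for $j$, and (9) follows. ∎

We need two more bounds on $T$. Convexity gives

$$
T(w)\le T(0)+\sum_ip_iw_i\le T(0)+1. \tag{11}
$$

If $v\in\Delta^n$ is supported in a set $S$ of size $r\le K$, then

$$
T(v)\ge T(0)+(1-r\tau)_+. \tag{12}
$$

To see (12), let $M$ be the sum of the $K-r$ largest $z_l$ outside $S$. Selecting these indices together with $S$ gives $T(v)\ge1+\delta\mathbb EM$. Also $\sum_{l\le K}z_{[l]}\le M+r\max_lz_l$, so $T(0)\le\delta\mathbb EM+r\tau$. Finally, $T(v)\ge T(0)$ by monotonicity.

**Proof of (a).** Write $\Lambda=\Lambda_K(\tau)$. We have

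$$
\lambda>\Lambda+2a,\qquad \Lambda\ge\frac1{2K},\qquad \Lambda\ge\min\{2\tau,\tfrac12\}.
$$

In particular $s\le K$. We may assume $\|w\|_0\ge2$. By (9), every index in the support has $\varepsilon_i\le a/\lambda<1/2$. Call such an index *firm* if $p_i>1/2$, and *faint* otherwise.

*Step 1: some index is firm.* We first check that

$$
\lambda(1-s\tau)>\frac1{4s}+a .
$$

For $\tau\le1/4$ we have $s\le1/(4\tau)+1$, and for $1/4\le\tau\le1/2$ we have $s=1$. In both cases $s\tau\le1/2$, and $\lambda/2>\Lambda/2+a\ge1/(4s)+a$. For $\tau>1/2$ we have $s=1$, and (4) gives $\lambda(1-\tau)\ge1/4+4\delta$.

Together with (2) and (12), this shows that

$$
\phi(w)\le\phi(w^0)<F^*-\lambda T(0)-a. \tag{13}
$$

If every index in the support were faint, (11) would give $\lambda T(w)\le\lambda T(0)+a$. This contradicts (13).

The next two steps use $t_0=\lambda-2a>\Lambda$. Each derives $\Lambda<1/2$ and

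$$
t_0(\lambda-a)-\lambda\tau\le t_0^2/2. \tag{14}
$$

These two statements are incompatible. The first implies $\Lambda\ge2\tau$, while (14) simplifies to $t_0\le2\tau$.

*Step 2: no index is faint.* Otherwise, let $i$ be the lightest firm index and $j$ the heaviest faint one. By (9) and (10),

$$
w_i>w_i-w_j\ge2(\lambda-a)>2\Lambda\ge1/K .
$$

Hence $\Lambda<1/2$, $t_0\le w_i$, and there are at most $K-1$ firm indices. Every index that is not firm has weight at most $w_j$. It follows that $\Theta_j\le w_j+\delta\max_lz_l$, and so

$$
\mathbb E(U_j-w_j)_+\le\delta\,\mathbb E(\max_lz_l-z_j)\le\tau .
$$

Therefore

$$
\int_0^{t_0}\mathbb P(w_j\le U_j<w_j+x)\,dx\ge t_0(1-p_j)-\tau .
$$

Since $\lambda(1-p_j)\ge\lambda-a$, inequality (8) gives (14), a contradiction.

*Step 3: at most $K$ indices are firm.* Otherwise, let $i$ be the lightest of them. Choose $K$ other firm indices. Lower the weights of $K-1$ of these to $w_i$, and that of the last to $w_i/2$. Choose $K-1$ further indices different from $i$, which is possible because $n\ge2K$, and lower their weights to zero.

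The median of these $2K-1$ modified noisy coordinates is at most $\Theta_i$. Its distribution is symmetric about $w_i/2$, and this remains true after subtracting the independent variable $\delta z_i$. Hence

$$
\int_0^{w_i}\mathbb P(U_i<x)\,dx\le w_i/2 .
$$

Apply (8) with $t=w_i$ and any other $j$ in the support. It gives $\lambda w_i(p_i-\frac12)\le w_i^2/2$, so $w_i\ge\lambda-2a=t_0$. Since $w_i\le1/2$, we get $\Lambda<1/2$.

At least $K$ other indices have weight at least $w_i$, so $\Theta_i\ge w_i+\delta\min_lz_l$. Thus $\mathbb E(w_i-U_i)_+\le\tau$, and

$$
\int_0^{t_0}\mathbb P(w_i-x\le U_i<w_i)\,dx\ge t_0p_i-\tau .
$$

Again (8) gives (14), a contradiction. This proves (a). It also shows that the whole support is firm when $\|w\|_0\ge2$.

**Proof of (b).** The first bound follows from (11) and (13). For the second, compare $w$ with a vector attaining $F_K^*$, and use (11) and (12).

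**Proof of (c).** Assume $\|w\|_0\ge2$ and let $i$ be in the support. Let $A$ be the event that $U_i$ is below its median. Since $i$ is firm, $A\subseteq\{U_i<w_i\}$. Taking $t=w_i$ in (8) and applying Cauchy–Schwarz to the covariance of $U_i$ and $\mathbf 1_A$ gives

$$
\frac{w_i^2}{2\lambda}\ge\mathbb E\big[(U_i)_+\mathbf 1\{U_i<w_i\}\big]\ge\mathbb E[U_i\mathbf 1_A]\ge\frac12\Big(\mathbb EU_i-\sqrt{\operatorname{Var}U_i}\Big).
$$

We have $\mathbb EU_i\ge\delta\zeta$ and $\operatorname{Var}U_i\le2\delta^2$. So every nonzero weight is at least $\sqrt{\lambda\delta(\zeta-\sqrt2)}$. The weights sum to one, which proves (c). ∎

## C Proofs of Theorem 3 and Corollary 1

Here $K,\lambda,\tau$ are fixed, and all error terms are uniform in $w$.

**Lemma 3.** *(i) As $n\to\infty$,*

$$
T(w)=K\tau+\sum_{i\le K}(w_{[i]}-\tau)_++o(1).
$$

*(ii) For each $0<\tau'<\tau$ there is $c>0$ such that, for large $n$, $w_j\le\tau'$ implies $p_j\le n^{-c}$. If also $w_l=0$, then $p_j-p_l\le n^{-c/3}w_j$.*

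*Proof.* (i) Fix $0<\eta<\tau$ and let $H=\{i:w_i>\eta\}$, so $|H|\le1/\eta$. Replace $w_i+\delta z_i$ by $w_i$ on $H$ and by $\delta z_i$ off $H$. This changes the expected top-$K$ sum by at most $K\eta+\delta/\eta$.

Each of the $K$ largest $\delta z_i$ off $H$ tends to $\tau$ in $L^1$, uniformly in $H$. The top-$K$ sum of $(w_i)_{i\in H}$ together with $K$ copies of $\tau$ is the stated expression. Let $n\to\infty$ and then $\eta\to0$.

(ii) Put $\tau''=(\tau+\tau')/2$. If $j$ is selected, then either $\delta z_j>\tau''-\tau'$, or fewer than $K$ other indices satisfy $\delta z_l>\tau''$. The first event has polynomially small probability by the Gaussian tail bound. The count in the second is binomial with mean $n^{1-(\tau''/\tau)^2+o(1)}$, so Chebyshev's inequality gives a polynomially small probability there too.

For the last assertion, Gaussian differentiation gives

$$
|(\partial_l-\partial_j)p_j|=\delta^{-1}\big|\mathbb E[(z_l-z_j)\mathbf 1\{j\text{ is selected}\}]\big|\le\sqrt{2p_j}/\delta .
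$$

Integrate along the segment that swaps $w_j$ and $w_l=0$. The bound $p_j\le n^{-c}$ holds throughout, and at the endpoint $p_j$ equals $p_l(w)$. ∎

**Proof of Theorem 3(b).** Condition (4) holds for large $n$. So a global minimizer $w$ has $k\le K$ nonzero entries, all firm if $k\ge2$. By Lemma 3(ii), these entries are at least $\tau-o(1)$. This also holds for $k=1$, because $\tau<1$. Lemma 3(i) gives

$$
T(w)=1+(K-k)\tau+o(1). \tag{15}
$$

For $r\le K$, it also gives $T(v)\ge1+(K-r)\tau-o(1)$ whenever $\|v\|_0=r$.

If $k\ge2$, compare $w$ with the vector from Lemma 1 for $s=k-1$. Optimality yields

$$
\lambda\tau\le\frac1{4k(k-1)}+o(1).
$$

Since $4\lambda\tau\nu(\nu-1)=1$, this forces $k\le\nu$ for large $n$.

For equality, take orthogonal data and put $g(r)=1/(4r)+\lambda\tau r$. Up to a common additive constant, (15) gives $\phi(w)\ge g(k)-o(1)$. The uniform vector on $r\le K$ points has value at most $g(r)+o(1)$. Also

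$$
g(r)-g(r-1)=\lambda\tau-\frac1{4r(r-1)} .
$$

If $\nu\notin\{2,\dots,K\}$, the unique minimizer of $g$ on $\{1,\dots,K\}$ is therefore $\min\{K,\lfloor\nu\rfloor\}$. So $k$ equals this value for large $n$.

**Proof of Theorem 3(a).** The condition $\lambda<\Lambda_K(\tau)$ implies at least one of the following:

- (A) $\lambda<1/(2K)$;
- (B) $\tau\ge1/2$ and $4\lambda(1-\tau)<1$;
- (C) $\tau\le1/2$ and $\lambda<\lambda_0:=\min\{2\tau,1/2\}$.

*Cases (A) and (B).* Use orthogonal data, and let $h(x)=x^2/4-\lambda(x-\tau)_+$ on $[0,1]$. Up to an additive constant,

$$
\phi(w)=\sum_{i\le K}h(w_{[i]})+\frac14\sum_{i>K}w_{[i]}^2+o(1).
$$

In case (A), $h$ is strictly increasing beyond $2\lambda$. In case (B), $(x-\tau)_+\le(1-\tau)_+x^2$ on $[0,1]$, so zero is the only minimizer of $h$. In either case all minimizers of $h$ lie in $[0,b]$ for some $b<1/K$.

Give $K$ coordinates a weight that minimizes $h$, and spread the remaining mass evenly over the others. This attains $K\min h+o(1)$. Hence every global minimizer satisfies

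$$
\sum_{i\le K}w_{[i]}\le Kb+o(1)<1,\qquad w_{[K+1]}=o(1).
$$

So some $j$ has $0<w_j\le\tau/2$. If any $w_l$ were zero, Lemma 3(ii) would give

$$
(\partial_l-\partial_j)\phi=-w_j/2+\lambda(p_j-p_l)<0,
$$

contradicting optimality. The support therefore has size $n$.

*Case (C).* Choose $0<\gamma<\tau$ with $(1-\gamma/\tau)^2>\lambda/\lambda_0$, and set $\alpha=\lambda+\gamma<1$. Use the two-cluster data with $m=\lceil\alpha n\rceil$ and $\sigma=1/\log n$. The function $x\mapsto(x-\tau)_+$ is superadditive on $[0,\infty)$. So (3) and Lemma 3(i) give, up to an additive constant,

$$
\phi(w)\ge\psi(y)-o(1),\qquad \psi(y)=\tfrac12(y-\alpha)^2-\lambda(y-\tau)_+-\lambda(1-y-\tau)_+ .
$$

The vector $\gamma e_1+(1-\gamma)e_n$ attains $\psi(\gamma)+o(1)$. Expanding,

$$
\psi(y)-\psi(\gamma)=\tfrac12(y-\gamma)^2-\lambda R(y),\qquad R(y)=(y-\tau)_++(y+\tau-1)_+ .
$$

The function $R$ vanishes for $y\le\tau$, and $\lambda_0R(y)\le y^2/2$ on $[0,1]$. For $\tau<y\le1-\tau$ this follows from $(y-2\tau)^2\ge0$, and for $y>1-\tau$ from $(y-1)^2\ge0$. Thus, for $y>\tau$,

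$$
\psi(y)-\psi(\gamma)\ge\frac{y^2}2\Big[\Big(1-\frac\gamma\tau\Big)^2-\frac\lambda{\lambda_0}\Big]>0 .
$$

So $\gamma$ is the unique minimizer of $\psi$, and every global minimizer of $\phi$ has $y=\gamma+o(1)$. Some $j\le m$ therefore has $0<w_j\le(\gamma+\tau)/2$. If $w_l=0$ for some $l\le m$, then Lemma 3(ii) gives

$$
(\partial_l-\partial_j)\phi\le w_j\big(-\sigma+\lambda n^{-c/3}\big)<0,
$$

a contradiction. The support has size at least $m\ge\lambda n$. ∎

**Proof of Corollary 1.** We have $\nu>K$ exactly when $4\lambda\tau K(K-1)<1$, so Theorem 3 gives the interval. The function $4K(K-1)\tau\Lambda_K(\tau)$ is strictly increasing on $(0,1)$. It equals one at $\tau=1/\sqrt{8K(K-1)}$, which lies in $[1/(4K),1/4]$. ∎

## D Proof of Proposition 1

Suppose a local minimizer has more than $K$ nonzero entries. By (9), every index in its support has

$$
\varepsilon_i\le a/\lambda<\min\{1/(K+1),\,K/n\}.
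$$

The heaviest index has $p_i\ge K/n$, so it is firm. If some $j$ were faint, stationarity and (9) would give

$$
G\ge\partial_iF-\partial_jF=\lambda(p_i-p_j)\ge\lambda-a,
$$

contrary to the hypothesis. Hence at least $K+1$ indices have $p_i>K/(K+1)$. This contradicts $\sum_ip_i=K$.

For orthogonal data, $u$ is stationary by symmetry, and $\nabla^2F=I/2$. By symmetry and the identity $T(w+t\mathbf 1)=T(w)+Kt$, we have $\nabla^2T(u)=c(I-\mathbf 1\mathbf 1^\top/n)$ for some $c$. Gaussian differentiation gives

$$
c(n-1)=\sum_i\partial_ip_i(u)=\frac1\delta\,\mathbb E\sum_{i\le K}z_{[i]}\le\frac{K\sqrt{2\log n}}\delta .
$$

The stated condition gives $\lambda c<1/2$, so $u$ is a strict local minimizer. ∎

## E Assumptions and Properties

**Assumption 1.** Each $\ell_i$ is twice differentiable, satisfies $\mu I\preceq\nabla^2\ell_i\preceq LI$ with $\mu>0$, and has a $\rho$-Lipschitz Hessian.

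Let $D$ be the maximum of $\|\nabla\ell_i(\theta^*(w))-\nabla\ell_j(\theta^*(w))\|$ over $i,j$ and $w\in\Delta^n$.

**Proposition 2.** *Under Assumption 1, $F$ has edge curvature at most $(3L+\rho D/\mu)D^2/\mu^2$.*

*Proof.* The implicit function theorem shows that $F$ is $C^1$. Along $w(t)=w+t(e_j-e_i)$, evaluate the following at $\theta(t)=\theta^*(w(t))$:

$$
g=\nabla\ell_j-\nabla\ell_i,\qquad q=\frac1n\sum_l\nabla\ell_l,\qquad H=\sum_lw_l(t)\nabla^2\ell_l .
$$

Then $\theta'=-H^{-1}g$ and $\frac{d}{dt}F=-q^\top H^{-1}g$. We have $\|g\|\le D$. We also have $\|q\|\le D$, because $\sum_lw_l(t)\nabla\ell_l=0$.

Since $\|\theta'\|\le D/\mu$, both $g$ and $q$ are $LD/\mu$-Lipschitz in $t$, and $H^{-1}$ is $(L+\rho D/\mu)/\mu^2$-Lipschitz. Adding the three contributions bounds the Lipschitz constant of $\frac d{dt}F$ as claimed. ∎

**Gaussian facts** Let $U$ be a $b$-Lipschitz function of a standard Gaussian vector, and let $\Phi$ be the standard normal distribution function. The Gaussian Poincaré and isoperimetric inequalities [19] state that $\operatorname{Var}U\le b^2$ and, for $h\ge0$,

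$$
\mathbb P(U\le x+h)\ge\Phi\big(\Phi^{-1}(p)+h/b\big),\qquad p=\mathbb P(U\le x).
$$

The function $\Phi'\circ\Phi^{-1}$ is concave, vanishes at $0$ and $1$, and equals $1/\sqrt{2\pi}$ at $1/2$. If $U$ has a continuous density $f$, differentiating at $h=0$ therefore gives

$$
f(x)\ge\frac{\sqrt{2/\pi}}b\,\min\{p,1-p\}. \tag{16}
$$

We also use $\mathbb E\max_iz_i\le\sqrt{2\log n}$ [19]. For fixed $r$, $z_{[r]}/\sqrt{2\log n}\to1$ in probability [20]. The convergence also holds in $L^1$, because $\operatorname{Var}z_{[r]}\le1$.
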